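# Minimax rates of nonparametric link regression with mismeasured covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nonparametric link regression when the $d$-dimensional covariates of $n$ nodes are observed with centred errors of size $\sigma\le 1$ and unknown distribution. The link regression function has Hölder smoothness $\beta>1$ and separates nodes, meaning that distant covariates give distant link profiles. For dense networks with a regular fixed or random design, the pointwise minimax squared error is of order $n^{-2\beta/(\beta+d)}+(\sigma^2/n)^{2\beta/(2\beta+d)}$. The second term remains when the covariates are known to be i.i.d. uniform ($d\ge2$), but disappears when they are known to form a grid ($d\ge3$). For random design and fixed $\sigma>0$, we also find the minimax exponent for sparse networks of polynomial degree, and show that no polynomial rate is possible without separation.

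## 1. Introduction

Many network problems ask for the mean outcome of a pair of nodes as a function of their covariates. Link prediction, similarity learning and dyadic regression in economics all have this form. Okuno and Yano (2020) analysed the nonparametric version, called link regression, in which the outcomes are independent given the covariates. For Hölder smoothness $\beta\le1$ they obtained the minimax squared error $n^{-2\beta/(\beta+d)}$. The variance of their kernel smoother depends on whether the covariates are fixed or random, but the minimax rate does not. Graham et al. (2021) added a random effect to each node and obtained the slower rate $n^{-2\beta/(2\beta+d)}$. Both papers take the covariates to be observed exactly.

This paper treats covariates that are observed once, with error. Each covariate enters up to $n-1$ outcomes. This sharing causes the extra variance found by Okuno and Yano, but it also lets the outcomes correct the covariate. Assuming that $\beta>1$ and that the link regression function separates nodes, we show that the minimax rate for dense networks with a regular design is
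$$n^{-2\beta/(\beta+d)}+(\sigma^2/n)^{2\beta/(2\beta+d)} .$$
As $\sigma$ grows from zero to a constant, this moves from the first rate above to the second. The design now affects the minimax rate itself, as Table 1 shows. Under random design, a polynomial rate survives as long as the degrees grow like some power of $n$.

| Link function | What is known about the covariates | Minimax squared error |
|---|---|---|
| separating | they form a given grid, $d\ge3$ | $n^{-2\beta/(\beta+d)}$ |
| separating | they are i.i.d. uniform, $d\ge2$ | $n^{-2\beta/(2\beta+d)}$ |
| separating | they are nearly equispaced, or i.i.d. with density bounded above and below | $n^{-2\beta/(2\beta+d)}$ |
| not required to separate | they are i.i.d. uniform | slower than every power of $n$ |

*Table 1: Dense networks, $\beta>1$ and fixed $\sigma>0$.*

Measurement error has a long history in nonparametric regression. Fan and Truong (1993) proved that normal errors make the optimal rate logarithmic, even when their distribution is known. Replicates or instruments can replace knowledge of that distribution (Schennach, 2004; Hu and Schennach, 2008). In link regression with a separating function, the polynomial rates above need no such information. The links locate each node up to a smooth change of coordinates, and the noisy covariates are needed only to determine that change. The second task is an ordinary regression on $n$ observations, which explains the term $(\sigma^2/n)^{2\beta/(2\beta+d)}$.

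### 1.1. Notations

Let $\mathcal X=[0,1]^d$. We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the coordinate vectors, and $\|v\|_m=m^{-1/2}\|v\|$ for $v\in\mathbb R^m$. For $\beta>1$ put $p=\lceil\beta\rceil-1$ and $\gamma=\min\{1,\beta-1\}$. The norm $\|g\|_{C^\beta}$ is the largest of the sup norms of the derivatives of order at most $p$ and the $(\beta-p)$-Hölder constants of those of order $p$. Positive constants $c,C$ may change from line to line. They depend only on $d$, the query, the kernel and the fixed constants in the conditions below.

## 2. Nonparametric link regression with mismeasured covariates

The covariates $X=(X_1,\dots,X_n)\in\mathcal X^n$ are unobserved. We observe symmetric outcomes $Y_{ij}=Y_{ji}$ for $i\ne j$ and noisy covariates $W_i$, where
$$\mathbb E[Y_{ij}\mid X]=f(X_i,X_j),\qquad W_i=X_i+\sigma\xi_i .$$
The target is $f(x,x')$ at a fixed query $x,x'\in(0,1)^d$. A parameter $D$ measures the number of links per node (Condition 2.2), and the network is *dense* if $D=n$. Both $\sigma\in[0,1]$ and $D\in[n^\nu,n]$ may depend on $n$, where $\nu>0$ is fixed.

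The estimator uses $\beta$, $D$, $\sigma$ and a bound $L$ on $|f|$. Put $r=1/\log n$ and
$$h=\max\Big\{(nD)^{-\frac1{2\beta+2d}},\ \frac{\log n}{\sqrt D}\Big\},\qquad b=\max\Big\{h,\ \Big(\frac{\sigma^2}{n}\Big)^{\frac1{2\beta+d}}\Big\}. \tag{1}$$
Assign the nodes independently and uniformly to five groups $G_0,\dots,G_4$, and let $m=|G_0|$.

1. **Sketches.** Take a best rank-$\lceil\log n\rceil$ approximation, in Frobenius norm, of $(Y_{jk})_{j,k\in G_0}$ with zero diagonal. Truncate its entries to $[-L,L]$ and call the result $\hat\Theta$. For $i\notin G_0$ put $S_i=m^{-1}\sum_{j\in G_0}Y_{ij}\hat\Theta_{\cdot j}\in\mathbb R^m$.

2. **Local coordinates.** For $i\in G_1$, let $\tilde X_i$ be the average of $W_j$ over those $j\in G_1$ with $\|S_j-S_i\|_m\le r^2$. Let $i_0,i_1,\dots,i_d\in G_1$ be nodes whose $\tilde X_i$ are closest to $x,x+re_1,\dots,x+re_d$. Let $P$ be the Moore–Penrose inverse of the matrix $V$ with columns $(S_{i_k}-S_{i_0})/r$, $k=1,\dots,d$.

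3. **Replicates.** For $i\in G_2\cup G_3\cup G_4$ and $j\in G_0$, draw independent uniform labels $\omega_{ij}\in\{0,\dots,p\}$. Put
$$Z_i^{(s)}=P\Big(\frac{p+1}{m}\sum_{j:\,\omega_{ij}=s}Y_{ij}\hat\Theta_{\cdot j}-S_{i_0}\Big)\in\mathbb R^d,\qquad s=0,\dots,p .$$

4. **Weights.** Let $U(y)=(y^\alpha)_{|\alpha|\le p}$. Let $K\ge0$ be smooth, supported in the unit ball, and at least $1$ on the ball of radius $1/2$. For $z\in\mathbb R^d$ and a bandwidth $t$, put
$$I_i=\mathbb 1\{\|S_i-S_{i_0}\|_m\le\sqrt r\}\,(KU)\big((Z_i^{(0)}-z)/t\big).$$
Write each monomial as $y^\alpha=y_{l_1}\cdots y_{l_{|\alpha|}}$, and let $\hat U_i$ have entries $\prod_{s=1}^{|\alpha|}(Z^{(s)}_{i,l_s}-z_{l_s})/t$. For $i$ in a group $G$, define
$$w_i(z,t)=U(0)^\top\Big(\sum_{j\in G}I_j\hat U_j^\top\Big)^{-1}I_i,\qquad\text{so that}\quad\sum_{i\in G}w_i(z,t)\hat U_i=U(0). \tag{2}$$

5. **Calibration.** Let $\hat z$ minimize $\|\sum_{i\in G_2}w_i(z,b)W_i-x\|$ over $z\in b^\beta\mathbb Z^d$ with $\|z\|\le r$.

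Repeating steps 2–5 with $x'$ in place of $x$ gives weights $w_j'$ and a point $\hat z'$. The estimator is
$$\hat f_n=\sum_{i\in G_3}\sum_{j\in G_4}w_i(\hat z,h)\,w_j'(\hat z',h)\,Y_{ij}, \tag{3}$$
truncated to $[-L,L]$. It is set to zero if some step is undefined. For fixed $d$ and $\beta$ it is computable in polynomial time.

### 2.1. Theoretical result

**Condition 2.1.** The function $f$ is symmetric, and for some $\beta>1$ and $L,\kappa>0$:

- (a) $\|f\|_{C^\beta}\le L$;
- (b) $\int_{\mathcal X}\{f(u,y)-f(v,y)\}^2\,dy\ge\kappa^2\|u-v\|^2$ for all $u,v\in\mathcal X$.

**Condition 2.2.** Given $X$, the variables $Y_{ij}$ ($i<j$) and $\xi_i$ are mutually independent, and for some $M>0$:

- (a) $\mathbb E[|Y_{ij}|^k\mid X]\le k!\,M^k(n/D)^{k-1}$ for all integers $k\ge2$;
- (b) $\mathbb E[\xi_i\mid X]=0$ and $\mathbb E[\|\xi_i\|^q\mid X]\le M$, where $q=d+7$.

**Condition 2.3.** One of the following holds:

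- (a) the $X_i$ are deterministic, with $\min_{i\ne j}\|X_i-X_j\|\ge c_Xn^{-1/d}$ and $\sup_{u\in\mathcal X}\min_i\|u-X_i\|\le C_Xn^{-1/d}$;
- (b) the $X_i$ are i.i.d. with a density taking values in $[m_-,m_+]\subset(0,\infty)$;
- (c) $n=J^d$, and the $X_i$ enumerate the grid $\{0,\frac1{J-1},\dots,1\}^d$ in an unknown order.

Condition 2.1 (b) is the separation assumption. It holds for $f(u,v)=\langle u,v\rangle$. It fails if, for example, $f$ ignores a coordinate.

Separation with some $\kappa>0$ holds on a $C^1$-open and $C^1$-dense set of symmetric functions. For openness, a perturbation with Lipschitz constant $\epsilon$ lowers $\kappa$ by at most $\epsilon$. For density, take a symmetric polynomial $f$ and orthonormal polynomials $g_1,\dots,g_d$ orthogonal to all polynomials of degree at most $1+\deg f$. Adding $\epsilon\sum_k\{u_kg_k(v)+g_k(u)v_k\}$ to $f$ gives separation with $\kappa=\epsilon$, by Bessel's inequality.

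Condition 2.2 (a) with $D=n$ covers normal and binary outcomes. For general $D$ it covers the sparse graph
$$Y_{ij}=(n/D)A_{ij},\qquad A_{ij}\sim\text{Bernoulli}\{(D/n)f(X_i,X_j)\}. \tag{4}$$
The distribution of $\xi_i$ is unknown and may depend on $X$.

**Theorem 2.1.** *Under Conditions 2.1, 2.2, and 2.3 (a) or (b),*
$$\mathbb E|\hat f_n-f(x,x')|^2\le C\Big\{(nD)^{-\frac{\beta}{\beta+d}}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{2\beta}{2\beta+d}}+\Big(\frac{\log^2n}{D}\Big)^{\beta}\Big\}.$$

Let $R_n$ be the minimax value of $\mathbb E|\hat f-f(x,x')|^2$. The supremum runs over all functions, distributions and designs allowed by Conditions 2.1, 2.2 and the stated case of Condition 2.3. For lower bounds we assume that these classes are not too small: $L,M,C_X$ are large enough and $\kappa,c_X$ small enough in terms of $\beta$ and $d$, and $m_-<1<m_+$. All lower bounds already hold for model (4) with standard normal $\xi_i$.

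**Theorem 2.2.** *Under Conditions 2.1 and 2.2, the following hold for large $n$.*

- *(i) In each case of Condition 2.3, $R_n\ge c(nD)^{-\beta/(\beta+d)}$.*
- *(ii) Under Condition 2.3 (a) or (b), $R_n\ge c(\sigma^2/n)^{2\beta/(2\beta+d)}$. If $d\ge2$, this holds even when the $X_i$ are known to be i.i.d. uniform.*
- *(iii) Under Condition 2.3 (b), if $\sigma^2\ge1/D$, then $R_n\ge c_an^{-a}D^{-\beta}$ for every $a>0$.*

Suppose that $D^{\beta+d-1}\ge n(\log n)^{2\beta+2d}$, which includes dense networks. Then the third term of Theorem 2.1 is at most the first. Hence in designs (a) and (b), uniformly in $\sigma\in[0,1]$,
$$R_n\asymp(nD)^{-\frac\beta{\beta+d}}+(\sigma^2/n)^{\frac{2\beta}{2\beta+d}}.$$
In particular, for dense networks measurement error leaves the rate unchanged exactly when $\sigma^2=O(n^{-\beta/(\beta+d)})$.

For random design, fixed $\sigma>0$ and $D=n^\nu$ with $0<\nu\le1$, the two theorems give
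$$\lim_{n\to\infty}\frac{-\log R_n}{\log n}=\min\Big\{\frac{\beta(1+\nu)}{\beta+d},\ \frac{2\beta}{2\beta+d},\ \beta\nu\Big\}.$$
A sparse network therefore attains the dense exponent exactly when $\nu\ge\max\{2,d\}/(2\beta+d)$.

Knowing the distribution of a random design does not remove the cost of measurement error when $d\ge2$. Knowing the points of a grid design can remove it.

**Theorem 2.3.** *Let $d\ge3$ and $D=n$, and assume Conditions 2.1, 2.2 and 2.3 (c). Then $X_1,\dots,X_n$ can all be recovered exactly with probability at least $1-Cn^{-2}$. Moreover, $R_n\asymp n^{-2\beta/(\beta+d)}$ uniformly in $\sigma\in[0,1]$.*

Finally, separation cannot simply be dropped.

**Theorem 2.4.** *Fix $\sigma>0$, and remove Condition 2.1 (b) from the definition of $R_n$. Under Condition 2.3 (b), for every $a>0$ and large $n$, $R_n\ge c_{a,\sigma}n^{-a}$. This holds even if the network is dense and the $X_i$ are known to be i.i.d. uniform.*

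The proofs are in Supplement B.

## 3. Conclusion

For a separating link regression function with $\beta>1$, measurement error in the covariates is compatible with polynomial rates. For dense networks, $d\ge3$ and fixed $\sigma>0$, a known grid and a uniform random sample give different minimax exponents.

Some cases are not settled here. We do not treat $\beta\le1$, and Theorem 2.3 does not cover $d\le2$ or sparse networks. The term $D^{-\beta}$ is shown to be necessary only up to a factor $n^{o(1)}$, under random design and for $\sigma^2\ge1/D$.

---

# Supplementary material

## A. Comparison to earlier work

1. **Link regression.** Okuno and Yano (2020), Graham et al. (2021) and the extension to subgraphs by Ding (2026) use exactly observed covariates. In Graham et al., the rate $n^{-2\beta/(2\beta+d)}$ comes from node effects in the outcomes. Here it arises with conditionally independent outcomes. Hayes and Levin (2026) and Li et al. (2026) study errors in the recorded network, a different problem from errors in the covariates.

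2. **Latent positions.** The idea that links reveal latent node characteristics is due to earlier work, including Tang et al. (2013), Zhang et al. (2017), Zeleneev (2020) and Auerbach (2022). Our sketches are a denoised form of the common-neighbour statistics of Zhang et al. and Auerbach, using low-rank approximation as in Chatterjee (2015). Condition 2.1 (b) is akin to Zeleneev's informativeness assumption. Gao et al. (2015) estimate the matrix $(f(X_i,X_j))$ without covariates, which does not determine $f$ at a given query.

3. **Errors in variables.** Fixing the scale of a latent variable by a centring condition on one measurement is the identification principle of Hu and Schennach (2008). Correcting polynomial regressions with repeated measurements goes back to Hausman et al. (1991). Here the replicates are built from each node's links. The sketches locate a node only to within about $D^{-1/2}$, and the correction (2) lets the final error be much smaller than that.

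## B. Proofs of main results

We may assume that $n$ is large. Put $\tau=\sqrt{(\log n)/D}$. For $t\in[h,b]$, definition (1) gives
$$t\le r,\qquad\tau/t\to0,\qquad t\ge n^{-1/(\beta+d)},\qquad(nD)^{-1/2}\le t^{\beta+d}. \tag{5}$$

We use Bernstein's inequality in two forms.

First, suppose that $V_1,\dots,V_m$ are independent, $cn\le m\le n$, and $\mathbb E|V_j|^k\le k!\,C^k(n/D)^{k-1}$ for all $k\ge2$. Then
$$\Pr\Big\{\Big|\frac1m\sum_j(V_j-\mathbb EV_j)\Big|>C'\Big(\sqrt{y/D}+y/D\Big)\Big\}\le2e^{-y}\qquad(y>0). \tag{6}$$
In particular, this average has $L^k$ norm at most $C_kD^{-1/2}$.

Second, let $E$ be a symmetric matrix of order at most $n$ with bounded diagonal. Suppose its entries above the diagonal are independent, centred, and satisfy the same moment bound. The matrix Bernstein inequality (Tropp, 2012, Theorem 6.2) gives
$$\Pr\{\|E\|_{\rm op}>Cn\tau\}\le n^{-2}. \tag{7}$$

### B.1. Supporting lemmas

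Put $\varrho=n^{-1/(\beta+d)}/\log n$. Call a set $G$ of nodes *regular* if
$$cnt^d\le|\{i\in G:\|X_i-u\|\le t\}|\le Cnt^d\qquad\text{for all }u\in\mathcal X,\ t\in[\varrho,1].$$

**Lemma B.1.** *In each design, all five groups are regular with probability at least $1-Cn^{-2}$.*

*Proof.* Partition $\mathcal X$ into congruent cubes with diameter in $[\varrho/4,\varrho/2]$. The number of nodes of a given group in a given cube is binomial with mean of order $n\varrho^d$. In the fixed designs this uses $\varrho\gg n^{-1/d}$. The mean exceeds a positive power of $n$, so Chernoff's bound and a union bound control all counts. A ball of radius $t\in[\varrho,1]$ centred in $\mathcal X$ contains at least $c(t/\varrho)^d$ cubes and meets at most $C(t/\varrho)^d$. ∎

Define
$$F(u)=(f(u,X_j))_{j\in G_0},\qquad\Theta=(f(X_j,X_k))_{j,k\in G_0},\qquad T=\Theta/m .$$

**Lemma B.2.** *Let $G_0$ be regular, and let $\hat T$ be a matrix with $\|\hat T-T\|_{\rm op}$ smaller than a suitable constant. Then $\Phi=\hat TF$ has $C^\beta$ norm at most $C$ as a map into $(\mathbb R^m,\|\cdot\|_m)$, and*
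$$c\|u-v\|\le\|\Phi(u)-\Phi(v)\|_m\le C\|u-v\|\qquad(u,v\in\mathcal X).$$
*Consequently $\|\nabla\Phi(u)y\|_m\ge c\|y\|$ for all $u\in\mathcal X$ and $y\in\mathbb R^d$.*

*Proof.* The upper bounds follow from $\|T\|_{\rm op}\le L$ and Condition 2.1 (a).

For the lower bound we use the following fact. Suppose that a function on $\mathcal X$ has a bounded $\gamma$-Hölder constant and sup norm at least $c$. Then its absolute value exceeds $c/2$ on a ball of fixed radius. By regularity, its root mean square over $\{X_j:j\in G_0\}$ is bounded below.

Fix $u\ne v$ and put $g(y)=\{f(u,y)-f(v,y)\}/\|u-v\|$. This function is bounded and $\gamma$-Hölder, uniformly in $u$ and $v$. Its sup norm is at least $\kappa$ by Condition 2.1 (b). Hence $m^{-1}\sum_jg(X_j)^2\ge c$.

Next put $H(y)=m^{-1}\sum_jf(y,X_j)g(X_j)$. Then $\|H\|_{C^\beta}\le C$ and
$$H(u)-H(v)=\|u-v\|\,\frac1m\sum_jg(X_j)^2\ge c\|u-v\| .$$
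So some partial derivative of $H$ has absolute value at least $c$ at some point. By Hölder continuity, it keeps its sign and half its size along an axis-parallel segment of fixed length in $\mathcal X$. Thus $\|H\|_\infty\ge c$, and the fact above gives $\|(H(X_k))_{k\in G_0}\|_m\ge c$.

This vector equals $T\{F(u)-F(v)\}/\|u-v\|$. Replacing $T$ by $\hat T$ changes its norm by at most $C\|\hat T-T\|_{\rm op}$, which proves the lower bound. The bound on $\nabla\Phi$ follows by differentiation at interior points and by continuity on the boundary. ∎

Let $\mathcal A$ be generated by $X$, the groups, and all data used in steps 1 and 2 for the nodes of $G_0\cup G_1$. Define the $\mathcal A$-measurable maps
$$\Phi=\hat\Theta F/m,\qquad\phi(u)=P\{\Phi(u)-S_{i_0}\}.$$

**Lemma B.3.** *There are a constant $r_0>0$ and an event $\mathcal E\in\mathcal A$ of probability at least $1-Cn^{-2}$ on which the following hold.*

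- *(i) All groups are regular, and $\Phi$ satisfies the conclusions of Lemma B.2.*
- *(ii) $\|S_{i_0}-\Phi(x)\|_m\le Cr^2$, $\|Py\|\le C\|y\|_m$ for all $y$, and $\|\phi(x)\|\le Cr^2$.*
- *(iii) On the ball $\mathcal B=\{u:\|u-x\|\le r_0\}\subset\mathcal X$, $\|\nabla\phi-\mathrm{Id}\|_{\rm op}\le1/2$. The inverse $\psi$ of $\phi|_{\mathcal B}$ is defined on $\{\|z\|\le r_0/4\}$ and has $C^\beta$ norm at most $C$ there.*

*The same holds for the maps $\phi',\psi'$ built at $x'$.*

*Proof.* We intersect finitely many events of probability at least $1-Cn^{-2}$, starting with that of Lemma B.1.

*Step A: The matrix $\hat\Theta$.* Let $E$ be the observed matrix on $G_0$ minus $\Theta$. By (7), $\|E\|_{\rm op}\le Cn\tau$.

Let $k=\lceil\log n\rceil$. Rounding the first argument of $f$ to one of at most $k$ points gives a matrix $\Theta'$ of rank at most $k$ with $\|\Theta'-\Theta\|_F\le Cnk^{-1/d}$. The best rank-$k$ approximation $\tilde\Theta$ fits the data at least as well as $\Theta'$. Therefore
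$$\|\tilde\Theta-\Theta\|_F^2\le\|\Theta'-\Theta\|_F^2+2\sqrt{2k}\,\|E\|_{\rm op}\|\tilde\Theta-\Theta'\|_F .$$
It follows that $\|\tilde\Theta-\Theta\|_F\le Cn(k^{-1/d}+\sqrt k\,\tau)=o(n)$. Truncation does not increase this error, so Lemma B.2 applies with $\hat T=\hat\Theta/m$.

*Step B: The pilot nodes.* Given $X$ and $\hat\Theta$, the sketch $S_i$ has mean $\Phi(X_i)$. The entries of $\hat\Theta$ are bounded. Applying (6) to every coordinate gives $\|S_i-\Phi(X_i)\|_m\le C\tau$ for all $i\in G_1$.

Since $\tau=o(r^2)$, the set averaged in $\tilde X_i$ contains all nodes of $G_1$ within $cr^2$ of $X_i$, and only nodes within $Cr^2$ of $X_i$. It therefore has at least $cnr^{2d}$ elements. Given $X$, it is independent of the $\xi_j$.

By the Marcinkiewicz–Zygmund and Markov inequalities, the average of the $\xi_j$ over this set exceeds $r^2$ in norm with probability at most $C(nr^{2d+4})^{-q/2}\le n^{-3}$. Hence $\max_{i\in G_1}\|\tilde X_i-X_i\|\le Cr^2$. By regularity of $G_1$,
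$$\|X_{i_0}-x\|\le Cr^2,\qquad\|X_{i_k}-x-re_k\|\le Cr^2\quad(k=1,\dots,d).$$

*Step C: The coordinates.* These bounds give $\|Ve_k-\partial_k\Phi(x)\|_m\le Cr^\gamma$. By Lemma B.2, $V$ has full rank, $\|Py\|\le C\|y\|_m$, and $\nabla\phi(x)=P\nabla\Phi(x)=\mathrm{Id}+O(r^\gamma)$. This proves (ii).

Since $\|\phi\|_{C^\beta}\le C$, the bound $\|\nabla\phi-\mathrm{Id}\|_{\rm op}\le1/2$ holds on a ball of fixed radius $r_0$. Then $\phi$ is injective on $\mathcal B$, and its image contains the ball of radius $r_0/2$ about $\phi(x)$. The inverse function theorem gives the rest of (iii). ∎

For the rest of this subsection and in B.2, we condition on $\mathcal A$ and work on $\mathcal E$. Put $z_i=\phi(X_i)$. Then
$$\zeta_i^{(s)}:=Z_i^{(s)}-z_i=\frac1m\sum_{j\in G_0}\big\{(p+1)\mathbb 1(\omega_{ij}=s)Y_{ij}-f(X_i,X_j)\big\}P\hat\Theta_{\cdot j}, \tag{8}$$
where $\|P\hat\Theta_{\cdot j}\|\le C$. By (6), $\zeta_i^{(s)}$ has $L^k$ norm at most $C_kD^{-1/2}$.

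For $k=2,3,4$, let $\mathcal E_k$ be the event that $\|S_i-\Phi(X_i)\|_m\le C\tau$ and $\|\zeta_i^{(s)}\|\le C\tau$ for all $i\in G_k$, all $s$, and both query points. By (6), $\Pr(\mathcal E_k^c)\le n^{-2}$.

**Lemma B.4.** *Fix $k\in\{2,3,4\}$, $\|z\|\le r$ and $t\in[h,b]$. There is an $\mathcal A$-measurable set $N\subset G_k$ with $|N|\le Cnt^d$ such that, on $\mathcal E_k$,*
$$|w_i(z,t)|\le C(nt^d)^{-1}\mathbb 1(i\in N)\qquad(i\in G_k). \tag{9}$$
*For every $\mathcal A$-measurable function $g$ with $\|g\|_{C^\beta}\le C$,*
$$\mathbb E\Big[\Big|\sum_{i\in G_k}w_i(z,t)g(X_i)-g(\psi(z))\Big|^q\mathbb 1_{\mathcal E_k}\Big]\le Ct^{\beta q}. \tag{10}$$

*Proof.* *Step A: Localization.* Let $N=\{i\in G_k:X_i\in\mathcal B,\ \|z_i-z\|\le2t\}$. Its nodes lie within $4t$ of $\psi(z)$, so $|N|\le Cnt^d$.

Work on $\mathcal E_k$. If $I_i\neq0$, the indicator in $I_i$ forces $\|X_i-x\|\le C\sqrt r$, and the kernel forces $\|z_i-z\|\le t+C\tau$. Hence $i\in N$. Conversely, $i\in N$ implies $\|X_i-x\|\le Cr$, so the indicator equals one.

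We may therefore sum over $N$ only and redefine $I_i=(KU)((Z_i^{(0)}-z)/t)$. Put $\bar I_i=(KU)((z_i-z)/t)$.

*Step B: The weights.* Since $\tau/t\to0$, on $\mathcal E_k$ we have
$$\Gamma:=\frac1{nt^d}\sum_{i\in N}I_i\hat U_i^\top=\frac1{nt^d}\sum_{i\in N}(KUU^\top)\Big(\frac{z_i-z}t\Big)+o(1).$$

Choose finitely many points in the open ball of radius $1/2$ whose vectors $U(y)$ form a basis. By continuity, there are small disjoint balls around them such that $\sum U(y)U(y)^\top\succeq c\,\mathrm{Id}$ for any choice of one $y$ from each ball. By regularity and Lemma B.3 (iii), each ball contains at least $cnt^d$ of the points $(z_i-z)/t$. Thus $\|\Gamma^{-1}\|_{\rm op}\le C$, which gives (9).

*Step C: The error decomposition.* Let $\tilde g=g\circ\psi$, which has bounded $C^\beta$ norm. Let $\mathcal T$ be its Taylor polynomial of degree $p$ at $z$. Put
$$\rho_i=\sum_{|\alpha|\le p}\frac{\partial^\alpha\tilde g(z)}{\alpha!}\,t^{|\alpha|}\hat U_{i,\alpha}-\mathcal T(z_i).$$
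By (2) and $g(X_i)=\tilde g(z_i)$,
$$\sum_iw_ig(X_i)-\tilde g(z)=\sum_iw_i\{\tilde g(z_i)-\mathcal T(z_i)\}-\sum_iw_i\rho_i .$$
On $\mathcal E_k$, the first sum on the right is $O(t^\beta)$ by (9). The second is at most $C\|\Xi\|$ in absolute value, where
$$\Xi=(nt^d)^{-1}\sum_{i\in N}I_i\rho_i .$$
The summands of $\Xi$ are independent. We bound its moments without restricting to $\mathcal E_k$.

*Step D: The mean of $\Xi$.* Write $\rho_i=\Pi_i(\zeta_i^{(1)},\dots,\zeta_i^{(p)})$. Here $\Pi_i$ is a polynomial with bounded coefficients and no constant term, and it is affine in each of its $p$ vector arguments.

Given the labels $\omega_i=(\omega_{ij})_j$, the vectors $\zeta_i^{(0)},\dots,\zeta_i^{(p)}$ use disjoint sets of links, so they are independent. With $\Delta_i^{(s)}=\mathbb E[\zeta_i^{(s)}\mid\omega_i]$, we obtain
$$\mathbb E[\rho_i\mid\omega_i,\zeta_i^{(0)}]=\Pi_i(\Delta_i^{(1)},\dots,\Delta_i^{(p)})=:\bar\rho_i .$$

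By (8), $\Delta_i^{(s)}$ is an average of $m$ independent, bounded, centred terms. So $\bar\rho_i$ has $L^2$ norm at most $Cn^{-1/2}$. Also $|\mathbb E\bar\rho_i|\le C/n$, because the linear terms have mean zero. Since $\|I_i-\bar I_i\|\le C\|\zeta_i^{(0)}\|/t$, the Cauchy–Schwarz inequality and (5) give
$$\|\mathbb E[I_i\rho_i]\|\le\|\mathbb E[(I_i-\bar I_i)\bar\rho_i]\|+\|\bar I_i\|\,|\mathbb E\bar\rho_i|\le\frac{C}{t\sqrt{nD}}+\frac Cn\le Ct^\beta .$$
Hence $\|\mathbb E\Xi\|\le Ct^\beta$.

*Step E: The fluctuation of $\Xi$.* Each $I_i\rho_i$ has $L^q$ norm at most $CD^{-1/2}$. By the Marcinkiewicz–Zygmund inequality and (5), the $L^q$ norm of $\Xi-\mathbb E\Xi$ is at most
$$C(nt^dD)^{-1/2}\le Ct^{\beta+d/2}.$$
This proves (10). ∎

### B.2. Proof of Theorem 2.1

It suffices to bound the risk by $Cb^{2\beta}$. Because of truncation, the complement of $\mathcal E\cap\mathcal E_2\cap\mathcal E_3\cap\mathcal E_4$ contributes at most $Cn^{-2}\le Cb^{2\beta}$.

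#### Step 1: Bounding the calibration error

Put $\delta=b^\beta$, $z^*=\phi(x)$ and
$$\mathcal R(z)=\Big\|\sum_{i\in G_2}w_i(z,b)W_i-\psi(z)\Big\|\,\mathbb 1_{\mathcal E_2}.$$
Apply (10) to the coordinate functions. The $\xi_i$ are independent of the weights. By (9), they contribute at most $C\sigma(nb^d)^{-1/2}\le C\delta$ in $L^q$. Hence $\mathbb E\mathcal R(z)^q\le C\delta^q$ for every candidate $z$.

Let $z_0\in\delta\mathbb Z^d$ be nearest to $z^*$. It is a candidate, since $\|z^*\|\le Cr^2$. On $\mathcal E_2$, Lemma B.3 (iii) and the definition of $\hat z$ give
$$\|\hat z-z^*\|\le\tfrac32\|\psi(\hat z)-x\|\le\tfrac32\{\mathcal R(\hat z)+\mathcal R(z_0)+C\delta\}.$$
So either $\|\hat z-z^*\|\le3\mathcal R(z_0)+C\delta$, or else $\|\hat z-z^*\|>\delta$ and $\mathcal R(\hat z)\ge\|\hat z-z^*\|/3$. Summing over the candidates and using Markov's inequality,
$$\mathbb E[\|\hat z-z^*\|^2\mathbb 1_{\mathcal E_2}]\le C\delta^2+C\sum_{z\in\delta\mathbb Z^d:\ \|z-z^*\|>\delta}\delta^q\|z-z^*\|^{2-q}\le C\delta^2,$$
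because $q>d+2$. The same bound holds at $x'$. As $f$, $\psi$ and $\psi'$ are Lipschitz,
$$\mathbb E\big[|f(\psi(\hat z),\psi'(\hat z'))-f(x,x')|^2\mathbb 1_{\mathcal E_2}\big]\le Cb^{2\beta}. \tag{11}$$

#### Step 2: Bounding the smoothing error

Given $\mathcal A$, the pair $(\hat z,\hat z')$ is independent of the labels and outcomes used for $G_3$ and $G_4$. We may therefore fix it at $(z,z')$. Write $u=\psi(z)$ and $u'=\psi'(z')$. Before truncation,
$$\begin{aligned}\hat f_n-f(u,u')={}&\sum_{i,j}w_iw_j'\{Y_{ij}-f(X_i,X_j)\}\\&+\sum_jw_j'\Big\{\sum_iw_if(X_i,X_j)-f(u,X_j)\Big\}\\&+\Big\{\sum_jw_j'f(u,X_j)-f(u,u')\Big\}.\end{aligned}$$

We bound each line in $L^2$ on $\mathcal E_3\cap\mathcal E_4$.

- The outcomes in the first line are independent of the weights. By (9) and (5), its second moment is at most $C(n/D)(nh^d)^{-2}\le Ch^{2\beta}$.
- In the second line, bound $|w_j'|$ by (9), use Minkowski's inequality over $j$, and apply (10) with $g=f(\cdot,X_j)$. The $L^2$ norm is at most $Ch^\beta$.
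- The third line has $L^2$ norm at most $Ch^\beta$, by (10) with $g=f(u,\cdot)$.

Together with (11), this proves the theorem. ∎

### B.3. Proof of Theorem 2.2 (i) and (ii)

We use the two-point method (Tsybakov, 2009, Chapter 2). Suppose that two admissible laws of $(Y,W)$ have total variation distance at most $1/2$, and that their targets differ by $\Delta$. Then $R_n\ge\Delta^2/16$. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices.

Take model (4) with standard normal $\xi_i$, and put
$$f_\circ(u,v)=\frac14+\frac{\langle u,v\rangle}{2d}.$$
This function takes values in $[1/4,3/4]$ and separates nodes with constant $(2d\sqrt{12})^{-1}$. For $\kappa\le1/(8d)$ and large $L$, every symmetric perturbation of small $C^\beta$ norm satisfies Condition 2.1 and takes values in $[1/5,4/5]$.

In case (b), start from the uniform design. In case (a), start from a design that satisfies the condition with constants $2c_X$ and $C_X/2$. Below, $\epsilon>0$ is a small constant.

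#### Step 1: Perturbing the function

Let $h_0=(nD)^{-1/(2\beta+2d)}$. Let $\chi\ge0$ be smooth and supported in the unit ball, with $\chi(0)=1$. Compare $f_\circ$ with
$$f_\circ(u,v)+\epsilon h_0^\beta\Big\{\chi\Big(\frac{u-x}{h_0}\Big)\chi\Big(\frac{v-x'}{h_0}\Big)+\chi\Big(\frac{v-x}{h_0}\Big)\chi\Big(\frac{u-x'}{h_0}\Big)\Big\},$$
keeping the design unchanged. The perturbation has $C^\beta$ norm at most $C\epsilon$, and it changes the target by at least $\epsilon h_0^\beta$.

In each design, the expected number of affected pairs is at most $C(nh_0^d)^2$. Each contributes at most $C(D/n)\epsilon^2h_0^{2\beta}$ to the divergence. The total is at most $C\epsilon^2$, which proves (i).

#### Step 2: Perturbing the coordinates

Let $t=(\sigma^2/n)^{1/(2\beta+d)}$. By Step 1 we may assume $t\ge h_0$.

Take a smooth vector field supported in the unit ball and equal to $e_1$ near the origin. If $d\ge2$, take it divergence free. An example is $(\partial_2(y_2\chi),-\partial_1(y_2\chi),0,\dots,0)$, with $\chi=1$ near the origin.

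Let $\Lambda_*$ be its flow at time $\epsilon t^{\beta-1}$, and put $\Lambda(u)=x+t\Lambda_*((u-x)/t)$. This is a diffeomorphism of $\mathcal X$ that equals the identity outside the ball of radius $t$ about $x$. It satisfies
$$\|\Lambda-\mathrm{id}\|_{C^\beta}\le C\epsilon,\qquad\|\Lambda^{-1}-\mathrm{id}\|_\infty\le C\epsilon t^\beta,\qquad\Lambda(x)=x+\epsilon t^\beta e_1 .$$

Let $(X_i^\circ)$ be the starting design. Compare the two hypotheses
$$X_i=X_i^\circ,\quad f=f_\circ\qquad\text{and}\qquad X_i=\Lambda^{-1}(X_i^\circ),\quad f(u,v)=f_\circ(\Lambda u,\Lambda v).$$
The second is admissible for small $\epsilon$, since $\nabla\Lambda$ is close to the identity. If $d\ge2$, then $\Lambda$ preserves volume, so a uniform design stays uniform. The targets differ by at least $\epsilon t^\beta x_1'/(2d)$.

Given $X^\circ$, the outcomes have the same law under both hypotheses. Only the means of the $W_i$ differ. The divergence is therefore at most
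$$\frac1{2\sigma^2}\sum_i\mathbb E\|\Lambda^{-1}(X_i^\circ)-X_i^\circ\|^2\le\frac{C\epsilon^2nt^{2\beta+d}}{\sigma^2}=C\epsilon^2 .$$
This proves (ii). ∎

### B.4. Proof of Theorem 2.2 (iii) and Theorem 2.4

Use model (4), standard normal $\xi_i$ and the uniform design. For Theorem 2.2 (iii), put $f_*=f_\circ$ and $\mu=\sqrt D$. For Theorem 2.4, put $f_*=1/2$ and $\mu=1/\sigma$.

#### Step 1: Two oscillating functions

Take $\chi\in C_c^\infty((0,1))$ with $\chi(x_1)=1$, and with $\chi(x_1')=0$ if $x_1'\ne x_1$. For small $t>0$ and $\iota\in\{0,1\}$, define
$$\vartheta_\iota(y)=y+\iota t\chi(y)/2,\qquad\eta(\theta)=\epsilon t^\beta\cos\{2\pi(\theta-x_1/t)\},$$
$$f_\iota(u,v)=f_*(u,v)+\eta(\vartheta_\iota(u_1)/t)+\eta(\vartheta_\iota(v_1)/t).$$
Each $\vartheta_\iota$ is a diffeomorphism of $[0,1]$, and the derivatives of its inverse are bounded uniformly in $t$. Since $\|f_\iota-f_*\|_{C^\beta}\le C\epsilon$, both functions are admissible. Their targets differ by at least $2\epsilon t^\beta$.

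#### Step 2: Changing one node at a time

For $j=0,\dots,n$, define a law $\mathbb P_j$ of $(Y,W)$ as follows. Node $i$ receives the phase $\theta_i=\vartheta_\iota(X_{i1})/t\bmod1$, where $\iota=1$ if $i\le j$ and $\iota=0$ otherwise. The link $(i,l)$ has mean $f_*(X_i,X_l)+\eta(\theta_i)+\eta(\theta_l)$. Then $\mathbb P_0$ and $\mathbb P_n$ are the laws under $f_0$ and $f_1$.

To compare $\mathbb P_{j-1}$ and $\mathbb P_j$, condition on all covariate coordinates except $X_{j1}$. The only observations whose law differs are $O=(W_{j1},(A_{jl})_{l\ne j})$, and these are independent of the others. Let $\mathcal L(o\mid y,\theta)$ be the density of $O$ when $X_{j1}=y$ and $\theta_j=\theta$, with $y$ and $\theta$ treated as free arguments. We claim that
$$\int|\partial_y^k\mathcal L(o\mid y,\theta)|\,do\le C_k\mu^k\qquad(k\ge0). \tag{12}$$

The $k$th derivative of the normal factor has $L^1$ norm at most $C_k\sigma^{-k}\le C_k\mu^k$. If $f_*=1/2$, the Bernoulli factor does not depend on $y$, and (12) follows.

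If $f_*=f_\circ$, the link probabilities $\pi_l$ are affine in $y$, have slopes $\dot\pi_l=O(D/n)$, and lie in $(D/n)[1/5,4/5]$. The $k$th derivative of the Bernoulli factor, divided by that factor, equals
$$k!\sum_{|\mathcal J|=k}\ \prod_{l\in\mathcal J}\frac{\dot\pi_l(A_{jl}-\pi_l)}{\pi_l(1-\pi_l)} .$$
The products are orthogonal, and each has second moment at most $(CD/n)^k$. So this expression has second moment at most $C_kD^k$. The Cauchy–Schwarz inequality and Leibniz's rule give (12).

#### Step 3: Averaging over the oscillation

For fixed $(\theta,o)$, put
$$Q_\iota(y)=\mathbb 1_{[0,1]}(y)\,(\vartheta_\iota^{-1})'(y)\,\mathcal L(o\mid\vartheta_\iota^{-1}(y),\theta).$$
The joint density of $(\theta_j,O)$ at $(\theta,o)$ is $t\sum_{l\in\mathbb Z}Q_\iota(t(l+\theta))$.

The difference $Q_1-Q_0$ is smooth and compactly supported in $(0,1)$. It integrates to zero, by a change of variables. Poisson summation and $k\ge2$ integrations by parts give
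$$\Big|t\sum_{l\in\mathbb Z}(Q_1-Q_0)(t(l+\theta))\Big|\le C_kt^k\|(Q_1-Q_0)^{(k)}\|_{L^1}.$$
Integrate over $(\theta,o)$, and use the chain rule and (12). The total variation distance between $\mathbb P_{j-1}$ and $\mathbb P_j$ is then at most $C_k(t\mu)^k$. Hence that between $\mathbb P_0$ and $\mathbb P_n$ is at most $C_kn(t\mu)^k$.

Taking $t=c_kn^{-1/k}/\mu$ with $c_k$ small gives $R_n\ge c_k'n^{-2\beta/k}\mu^{-2\beta}$. Since $k$ is arbitrary, both statements follow. ∎

### B.5. Proof of Theorem 2.3

The lower bound is Theorem 2.2 (i). Let $\ell=1/(J-1)$ be the grid spacing.

#### Step 1: Sketching all nodes

In this step let $G_0$ consist of all $n$ nodes, which form a regular set. Put $Y_{ii}=0$, $\hat T=Y/n$, $S_i=\hat TY_{\cdot i}$ and $\Phi=\hat TF$. Let $\varepsilon_i=Y_{\cdot i}-F(X_i)$.

By (6), (7) and Condition 2.2 (a), with probability at least $1-Cn^{-2}$,
$$\|\hat T-T\|_{\rm op}\le C\tau,\qquad\max_i\|T\varepsilon_i\|_n\le C\tau,\qquad\max_i\|\varepsilon_i\|_n\le C\log n .$$
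On this event Lemma B.2 applies. Since $d\ge3$,
$$\max_i\|S_i-\Phi(X_i)\|_n=\max_i\|\hat T\varepsilon_i\|_n\le C\tau\log n=o(\ell/\log n). \tag{13}$$

#### Step 2: Rigidity of the grid

Consider bijections that place the nodes on the grid. Call such a placement *compatible* if, whenever nodes $i,j,l$ occupy three consecutive points of an axis-parallel line,
$$\|S_i-S_j\|_n+\|S_l-S_j\|_n\le\ell\log n,\qquad\|S_i-2S_j+S_l\|_n\le\ell/\log n .$$
The true placement is compatible, by (13) and the smoothness of $\Phi$. So are its images under the symmetries of the cube.

Now take any compatible placement and such a triple. By Lemma B.2, $X_i$ and $X_l$ lie within $C\ell\log n$ of $X_j$. Taylor's formula and (13) give
$$\|\nabla\Phi(X_j)(X_i-2X_j+X_l)\|_n\le C\ell/\log n+C(\ell\log n)^{1+\gamma}=o(\ell).$$
By Lemma B.2, $\|X_i-2X_j+X_l\|=o(\ell)$. This vector belongs to $\ell\mathbb Z^d$, so it is zero.

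In integer coordinates, let $g$ be the bijection of $\{0,\dots,J-1\}^d$ that maps the assigned position of each node to its true position. We have shown that $g$ is affine along every axis-parallel line.

The increment $g(u+e_k)-g(u)$ is thus independent of $u_k$. Its entries lie in $\{-1,0,1\}$, since $J-1$ such increments must stay inside the grid. Along any other axis, each entry is an integer arithmetic progression of length $J\ge4$, so it is constant. Hence $g$ is affine with an integer matrix.

Each coordinate of $g$ has range at most $J-1$, so each row of the matrix has at most one nonzero entry, which is $\pm1$. As $g$ is a bijection, it is a symmetry of the cube.

#### Step 3: Choosing the symmetry

Among the compatible placements $(\hat X_i)$, choose one that minimizes $\sum_i\|W_i-\hat X_i\|^2$. For a symmetry $g$ of $\mathcal X$ other than the identity,
$$\sum_i\|W_i-gX_i\|^2-\sum_i\|W_i-X_i\|^2=\sum_i\|X_i-gX_i\|^2+2\sigma\sum_i\langle\xi_i,X_i-gX_i\rangle .$$
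The first sum on the right is at least $cn$. By Condition 2.2 (b), the second term exceeds $cn/2$ in absolute value with probability at most $Cn^{-q/2}$. There are $2^dd!$ symmetries, so $\hat X=X$ with probability at least $1-Cn^{-2}$.

Finally, compute (3) with $Z_i^{(s)}=\hat X_i$, without the indicator in $I_i$, and with $\hat z=x$, $\hat z'=x'$ and $h=n^{-1/(\beta+d)}$. If the true covariates are used, this is ordinary local polynomial regression. Lemma B.4 and Step 2 of B.2 then apply with $\phi(u)=u-x$, up to this translation, and with $\zeta_i^{(s)}=0$. They bound the risk by $Ch^{2\beta}$. The two estimators coincide when $\hat X=X$, and the complementary event adds at most $Cn^{-2}$. ∎
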